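# Continuity of Polarities by a Least Squares Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Contesse and Penot on limits of polar cones. In a dual pair, the limit inferior of a family of convex cones is the polar cone of the limit superior of their polar cones. Both limits are taken relative to a family of weakly compact sets, any two of which lie in a convex symmetric member. The proof uses only compactness and the minimization of a finite sum of squares, and needs neither the Hahn–Banach theorem nor the Mackey–Arens theorem. The same argument gives the corresponding formula for conjugates of closed proper convex functions, under a boundedness hypothesis and stability of the compact sets under dilation.

Polarity exchanges lower and upper limits of convex cones. This principle originates in the work of Wijsman [11] and of Walkup and Wets [10]; a version for sequences in Banach spaces can be found in [1, Theorem 1.1.8]. Contesse and Penot [4, Theorem 2.2] established it for arbitrary families in a dual pair, and made it the basis of their study of the Fenchel conjugacy, which continues that of Mosco [8], Joly [6] and Back [2].

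One of the two inclusions is immediate. The other is proved in [4] by contraposition. One extracts a net of cones that avoid a neighborhood of a point, identifies the dual space by the Mackey–Arens theorem, and separates each cone from the neighborhood by the Hahn–Banach theorem. The functionals are then rescaled, placed in a compact set by the bipolar theorem, and made to converge along a subnet. The proof in [1] also rests on separation.

Here we argue directly. Let $K$ be compact, convex and symmetric, and let $y$ belong to the polar cone of the limit superior. Compactness shows that, eventually,

$$\text{for each } x\in K \text{ there is } q\in Q(w) \text{ with } \langle x,y-q\rangle<\varepsilon .$$

The theorem asks for one $q$ that serves for all $x$. A weighted average of finitely many of the $q$'s does so, and the weights are read off at the minimum of a sum of squares. This is the whole proof.

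The exchange of quantifiers (Lemma 1.1) is classical: it is the affine case of a theorem of Fan, Glicksberg and Hoffman [5]. We prove it in full, by the nearest point argument of matrix game theory [9] written as a quadratic penalty, in the manner of McShane [7]. Testing convex sets against compact sets is also the method of Beer [3] for conjugates in reflexive spaces. Our contribution is the reduction of the general theorem to this one computation.

Section 1 contains the lemma and Section 2 the theorem. Section 3 treats conjugate functions directly, without the conical hulls and asymptotic cones of [4, Section 3]. A few statements of [4] need a qualification to be true. Our statements include these qualifications, and Remarks 2.4, 3.3 and 3.4 show by examples that they are needed.

## 1. Limits of Sets and Positivity of Affine Functions

Let $(X,Y)$ be a pair of real vector spaces in separating duality. The space $X$ carries its weak topology and $Y$ a vector topology $\tau$. Cones are understood to contain $0$. For a subset $S$ of $Y$ we write

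$$S^\circ=\{x\in X:\ \langle x,y\rangle\le 0\ \text{ for all } y\in S\},$$

and similarly for subsets of $X$.

Let $\mathscr K$ be a nonempty family of nonempty compact subsets of $X$. The *$\mathscr K$-topology* on $Y$ is defined by the seminorms

$$p_K(y)=\max_{x\in K}|\langle x,y\rangle|,\qquad K\in\mathscr K .$$

The family $\mathscr K_c$ of convex symmetric members of $\mathscr K$ is *saturating* if any two members of $\mathscr K$ lie in a common member of $\mathscr K_c$. In that case the sets $\{p_K<\varepsilon\}$, with $K\in\mathscr K_c$ and $\varepsilon>0$, form a base of neighborhoods of $0$ for the $\mathscr K$-topology.

The parameter $w$ ranges over a subset $W$ of a topological space and tends to a point $\omega$ of the closure of $W$. A property holds *eventually* if it holds on $U\cap W$ for some neighborhood $U$ of $\omega$. For sets $Q(w)\subset Y$, the set $\liminf Q(w)$ consists of the points each of whose $\tau$-neighborhoods eventually meets $Q(w)$. For sets $S(w)\subset X$ we put

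$$\limsup S(w)=\bigcap_U\ \operatorname{cl}\bigcup_{w\in U\cap W}S(w),\qquad 
c\text{-}\limsup S(w)=\bigcup_{K\in\mathscr K}\limsup\,(S(w)\cap K).$$

The latter set consists of the limits of nets $x_i\in S(w_i)$, with $w_i\to\omega$, that stay in one member of $\mathscr K$. It is the limit superior used in [4]. The finite intersection property gives the following rule.

(F) *If the sets $S(w)$ lie in one compact set and $\limsup S(w)=\varnothing$, then eventually $S(w)=\varnothing$.*

**1.1. LEMMA.** *Let $K\subset X$ be nonempty, compact and convex, and let $A$ be a convex set of continuous affine functions on $K$. If at each point of $K$ some member of $A$ is strictly positive, then some member of $A$ is strictly positive on all of $K$.*

*Proof.* Finitely many of the open sets $\{a>0\}$ cover $K$, say those of $a_1,\dots,a_m\in A$. Let $z$ minimize $\sum_i (a_i^+)^2$ on $K$, where $s^+=\max(s,0)$, and put $\lambda_i=a_i(z)^+$. The $\lambda_i$ are not all zero. The function $s\mapsto (s^+)^2$ has derivative $2s^+$, so differentiating at $z$ along the segment from $z$ to any $x\in K$ gives $\sum_i\lambda_i\,(a_i(x)-a_i(z))\ge0$. Hence

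$$\sum_i\lambda_i a_i(x)\ \ge\ \sum_i\lambda_i a_i(z)\ =\ \sum_i\lambda_i^2\ >\ 0 .$$

The function $\sum_i\lambda_i a_i\big/\sum_i\lambda_i$ belongs to $A$ and is as required. ∎

The bipolar theorem for cones will serve only to pass between equivalent forms of the main result. It too follows from the lemma.

**1.2. COROLLARY.** *If $P$ is a convex cone in $X$, then $P^{\circ\circ}=\operatorname{cl}P$.*

*Proof.* Clearly $\operatorname{cl}P\subset P^{\circ\circ}$. Let $x\in P^{\circ\circ}$, let $\varepsilon>0$, and let $K$ be the convex hull of finitely many points $\pm y_1,\dots,\pm y_m$ of $Y$. For each $y\in K$ there is $u\in P$ with $\langle x-u,y\rangle<\varepsilon$: take $u=0$ if $y\in P^\circ$, and otherwise a large multiple of a point of $P$ at which $y$ is positive. By Lemma 1.1, with $X$ and $Y$ exchanged, one $u$ serves for all $y\in K$. Thus $|\langle x-u,y_k\rangle|<\varepsilon$ for every $k$, and $x\in\operatorname{cl}P$. ∎

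## 2. Limits of Polar Cones

We now come to the main result, [4, Theorem 2.2].

**2.1. THEOREM.** *Let $Q(w)$, $w\in W$, be cones in $Y$, and let $L=c\text{-}\limsup Q(w)^\circ$.*

(a) *If $\tau$ is finer than the $\mathscr K$-topology, then $L\subset(\liminf Q(w))^\circ$.*

(b) *Suppose that $\tau$ is coarser than the $\mathscr K$-topology and that $\mathscr K_c$ is saturating. If the cones $Q(w)$ are convex, then $L^\circ\subset\liminf Q(w)$. In particular, for any closed convex cones $P(w)$ in $X$,*

$$(c\text{-}\limsup P(w))^\circ\subset\liminf P(w)^\circ .$$

(c) *If $\tau$ is the $\mathscr K$-topology and $\mathscr K_c$ is saturating, then both inclusions in* (b) *are equalities. Moreover, for convex $Q(w)$, the set $(\liminf Q(w))^\circ$ is the closed convex cone generated by $L$.*

*Proof.* (a) Let $y\in\liminf Q(w)$, $K\in\mathscr K$ and $\varepsilon>0$. Eventually $Q(w)$ contains a point $q$ with $p_K(y-q)<\varepsilon$, and then $\langle x,y\rangle\le\langle x,y-q\rangle<\varepsilon$ for all $x\in Q(w)^\circ\cap K$. So $\langle\cdot,y\rangle\le\varepsilon$ on $\limsup (Q(w)^\circ\cap K)$. As $K$ and $\varepsilon$ are arbitrary, $\langle\cdot,y\rangle\le0$ on $L$.

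(b) Let $y\in L^\circ$, $K\in\mathscr K_c$ and $\varepsilon>0$. The sets

$$S(w)=\{x\in Q(w)^\circ\cap K:\ \langle x,y\rangle\ge\varepsilon\}$$

have empty limit superior, because $\langle\cdot,y\rangle\le0$ on $L$. By (F) they are eventually empty. When $S(w)$ is empty, each $x\in K$ admits $q\in Q(w)$ with $\langle x,y-q\rangle<\varepsilon$. Indeed, take $q=0$ if $\langle x,y\rangle<\varepsilon$; otherwise $x\notin Q(w)^\circ$, and we take a large multiple of a point of $Q(w)$ at which $x$ is positive. By Lemma 1.1, applied to the functions $\varepsilon-\langle\cdot,y-q\rangle$ with $q\in Q(w)$, one $q$ serves for all $x\in K$. Since $K=-K$, this says that $p_K(y-q)<\varepsilon$. Hence $y\in\liminf Q(w)$.

For the second inclusion take $Q(w)=P(w)^\circ$, so that $Q(w)^\circ=P(w)$ by Corollary 1.2.

(c) Assertion (a) can be written $\liminf Q(w)\subset L^\circ$, which gives the equalities. Taking polars and using Corollary 1.2 gives the last assertion. ∎

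The semicontinuity form of the theorem, [4, Theorem 2.1], follows at once. Take $\omega=w_0\in W$. Recall that $Q$ is *lower semicontinuous* at $w_0$ if $Q(w_0)\subset\liminf Q(w)$. A multifunction $P$ is *$\mathscr K$-usc* at $w_0$ if, for each $K\in\mathscr K$ and each open set $G\supset P(w_0)\cap K$, eventually $P(w)\cap K\subset G$.

**2.2. COROLLARY.** *Let $Q$ be cone-valued and let $P(w)=Q(w)^\circ$.*

(a) *If $\tau$ is finer than the $\mathscr K$-topology and $Q$ is lower semicontinuous at $w_0$, then $P$ is $\mathscr K$-usc at $w_0$.*

(b) *The converse implication holds if $\tau$ is coarser than the $\mathscr K$-topology, $\mathscr K_c$ is saturating and $Q$ has convex values.*

*Proof.* By Theorem 2.1 it suffices to check that $P$ is $\mathscr K$-usc at $w_0$ if and only if $Q(w_0)\subset L^\circ$, that is, $L\subset P(w_0)$. If this inclusion holds, apply (F) to the sets $(P(w)\cap K)\setminus G$. Conversely, let $P$ be $\mathscr K$-usc at $w_0$ and let $y\in Q(w_0)$. Taking $G=\{\langle\cdot,y\rangle<\varepsilon\}$ gives $\langle\cdot,y\rangle\le\varepsilon$ on $L$ for every $\varepsilon>0$. ∎

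Next we recover the result for sequences, [4, Theorem 2.6]. A subset of a dual space is *$bw^*$-closed* if its intersection with each closed ball is weak\* closed.

**2.3. THEOREM.** *Let $X$ be the dual of a normed space $Y$, let $\tau$ be the norm topology, and let $(Q_n)$ be a sequence of cones in $Y$. Let $M$ be the limit superior of $(Q_n^\circ)$ in the $bw^*$-topology. Then $M^\circ=\liminf Q_n^{\circ\circ}$. If the $Q_n$ are convex, then $(\liminf Q_n)^\circ$ is the weak\* closed convex hull of $M$.*

*Proof.* Suppose first that the $Q_n$ are convex. Take for $\mathscr K$ the closed balls centered at $0$, which are weak\* compact by Alaoglu's theorem. Then $L\subset M$, so Theorem 2.1(b) gives $M^\circ\subset\liminf Q_n$.

Conversely, let $y=\lim y_n$ with $y_n\in Q_n$, and put

$$T_m=\{y\}\cup\{y_n:n\ge m\},\qquad C_m=\{x\in X:\ \langle x,t\rangle\le0\text{ for some }t\in T_m\}.$$

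The set $C_m$ is $bw^*$-closed, since $T_m$ is norm compact and the pairing is jointly continuous on $K\times T_m$ for each ball $K$. It contains $Q_n^\circ$ for $n\ge m$, hence it contains $M$. A point $x$ with $\langle x,y\rangle>0$ lies outside $C_m$ for large $m$. Therefore $y\in M^\circ$.

Thus $M^\circ=\liminf Q_n$. Since $M$ is a cone, Corollary 1.2 gives the last assertion. For arbitrary cones, apply this equality to the $Q_n^{\circ\circ}$, whose polars are the $Q_n^\circ$. ∎

**2.4. Remark.** Our statements differ from the printed ones in two respects.

(i) The first equalities of [4, Theorems 2.2(c) and 2.6] are stated for arbitrary cones, but they require convexity. (In the former, $Q(w)$ on the left is also a misprint for $Q(w)^\circ$.) In $\mathbb R^2$, let $Q_n$ be the union of the two axes for even $n$ and of the two diagonals for odd $n$. Then $L=M=\{0\}$, whereas $(\liminf Q_n)^\circ=\mathbb R^2$.

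(ii) In [4] the set $L$ is treated as a cone: polars are defined by the inequality $\langle x,y\rangle\le1$, and (c) is written with the closed convex hull of $L$. When that hull is a cone, the two formulations are identical. This is so when $\mathscr K_c$ is saturating and

(D) *for each $K\in\mathscr K$, the set $2K$ lies in a member of $\mathscr K$.*

When the hull is not a cone, it cannot equal $(\liminf Q(w))^\circ$, while Theorem 2.1 remains valid. This case does occur. In $X=Y=\ell^2$, with unit ball $B$ and standard basis $(e_n)$, let $\mathscr K$ consist of the sets $\operatorname{co}(B\cup F\cup -F)$ with $F$ finite. For $Q_n^\circ=\mathbb R_+(e_1+e_n)$ one has $e_1/2\in L\subset[0,1]e_1$.

## 3. Application to Conjugate Functions

For a function $f$ on $X$ with extended real values, put $f^*(y)=\sup_x\,(\langle x,y\rangle-f(x))$, and similarly for functions on $Y$. We use the Fenchel–Moreau theorem: a closed proper convex function $f$ satisfies $f^{**}=f$.

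For functions $g_w$ on $Y$, let $\operatorname{els}g_w$ be the function whose epigraph is $\liminf\operatorname{epi}g_w$. For functions $f_w$ on $X$, let $(\operatorname{eli}f_w)(x)$ be the infimum of the numbers $r$ such that $(x,r)$ is the limit of a net $(x_i,r_i)\in\operatorname{epi}f_{w_i}$, where $w_i\to\omega$ and the $x_i$ stay in one member of $\mathscr K$. The boundedness hypothesis of [4] is as follows.

(H) *Every net in $W$ tending to $\omega$ has a subnet $(w_j)$ for which there are points $x_j$, all in one member of $\mathscr K$, with $\limsup_j f_{w_j}(x_j)<+\infty$.*

The next theorem corresponds to Propositions 4.3 and 4.4 and Corollary 4.5 of [4].

**3.1. THEOREM.** (a) *If $\tau$ is finer than the $\mathscr K$-topology, then $(\operatorname{els}g_w)^*\le\operatorname{eli}g_w^*$ for arbitrary functions $g_w$ on $Y$.*

(b) *Suppose that $\tau$ is coarser than the $\mathscr K$-topology, that $\mathscr K_c$ is saturating and that* (D) *holds. If the $f_w$ are closed proper convex functions on $X$ satisfying* (H)*, then*

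$$\operatorname{els}f_w^*\le(\operatorname{eli}f_w)^*.$$

(c) *If moreover $\tau$ is the $\mathscr K$-topology, then equality holds in* (b).

*Proof.* (a) Let $(y,t)\in\liminf\operatorname{epi}g_w$. Let $(x,r)$ be the limit of a net $(x_i,r_i)\in\operatorname{epi}g_{w_i}^*$ with $w_i\to\omega$ and $x_i\in K\in\mathscr K$. Given $\varepsilon>0$, for large $i$ there is $q$ with $p_K(y-q)<\varepsilon$ and $g_{w_i}(q)\le t+\varepsilon$. Then $\langle x_i,y\rangle\le\langle x_i,q\rangle+\varepsilon\le r_i+t+2\varepsilon$. Hence $\langle x,y\rangle-t\le r$, which is the assertion.

(b) There are $K_0\in\mathscr K$ and $m\in\mathbb R$ such that, eventually, $f_w(x_w)\le m$ for some $x_w\in K_0$. Otherwise we could choose, for each triple $(U,K,m)$, a point $w\in U\cap W$ with $f_w>m$ on $K$. These triples form a directed set, and the resulting net would violate (H).

Let $f=\operatorname{eli}f_w$, let $y\in Y$, and let $t$ be a real number with $t>f^*(y)$. Take $K\in\mathscr K_c$ containing $K_0$ and an integer $n\ge2$, and put

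$$S(w)=\{x\in nK:\ f_w(x)\le\langle x,y\rangle-t\}.$$

By (D), a point $x$ of $\limsup S(w)$ would satisfy $f(x)\le\langle x,y\rangle-t$, contrary to $f^*(y)<t$. So $S(w)$ is eventually empty by (F). For such $w$, since $f_w=f_w^{**}$, each $x\in nK$ admits $(q,r)\in\operatorname{epi}f_w^*$ with $r+\langle x,y-q\rangle<t$. By Lemma 1.1 one pair serves for all $x\in nK$, so that

$$r+n\,p_K(y-q)<t .$$

On the other hand, $r\ge\langle x_w,q\rangle-m\ge-p_K(y)-p_K(y-q)-m$. Therefore

$$f_w^*(q)<t\qquad\text{and}\qquad (n-1)\,p_K(y-q)<t+m+p_K(y).$$

As $K$ and $n$ can be taken arbitrarily large, $(y,t)\in\liminf\operatorname{epi}f_w^*$.

(c) Apply (a) to $g_w=f_w^*$ and take conjugates. This gives $(\operatorname{eli}f_w)^*\le(\operatorname{els}f_w^*)^{**}\le\operatorname{els}f_w^*$. ∎

**3.2. COROLLARY.** *In both $X$ and $Y$, take* els *for the Mackey topology and* eli *for the family of nonempty convex weakly compact sets. Let the $f_w$ be closed proper convex functions on $X$ satisfying* (H)*. If $\operatorname{els}f_w\le f\le\operatorname{eli}f_w$, then $\operatorname{els}f_w^*\le f^*\le\operatorname{eli}f_w^*$.*

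*Proof.* These families satisfy (D), their symmetric members are saturating, and they define the Mackey topologies. By Theorem 3.1(b), and by Theorem 3.1(a) with $X$ and $Y$ exchanged,

$$\operatorname{els}f_w^*\le(\operatorname{eli}f_w)^*\le f^*\le(\operatorname{els}f_w)^*\le\operatorname{eli}f_w^*.\qquad∎$$

**3.3. Remark.** Condition (D) is not written in [4, Proposition 4.4], whose proof treats $(X,c)$ as a convergence vector space. It cannot be omitted. With $\mathscr K$ as in Remark 2.4(ii), the $\mathscr K$-topology is the norm topology. Let $f_n(se_n)=-s$ for $0\le s\le2$, and $f_n=+\infty$ elsewhere. Then (H) holds and $(\operatorname{eli}f_n)^*\equiv1$. But $f_n^*(y)=2(1+\langle e_n,y\rangle)^+$, so $\operatorname{els}f_n^*\equiv2$.

**3.4. Remark.** In [4, Corollary 4.6] the conclusion of Corollary 3.2 is asserted for closed proper convex $f$ without assuming (H). For general nets this fails. For each pair $i=(C,n)$, with $C\subset\ell^1$ weakly compact and $n\ge1$, choose $u_i\in\ell^1\setminus C$ with $\|u_i\|\le1/n$, and order the pairs in the natural way. Take $X=\ell^1\times\mathbb R$ and $Y=\ell^\infty\times\mathbb R$. Let $f_i$ and $f$ be the indicator functions of $\{u_i\}\times\mathbb R$ and of the origin. Then $\operatorname{els}f_i\le f\le\operatorname{eli}f_i\equiv+\infty$. However, $f_i^*(v,s)=+\infty$ for $s\ne0$, so $(\operatorname{els}f_i^*)(0,1)=+\infty>0=f^*(0,1)$.
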